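# Correcting misclassification bias under prior probability shift without a decision boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistics obtained by counting a classifier's predictions must be corrected for misclassification. Meertens, Diks, van den Herik and Takes showed that the calibration estimator becomes biased when the base rate drifts. The preferred correction then depends on the unknown drift. We show that this dependence can be removed by using the predicted class shares of the period in which the test set was drawn. For two classes and a classifier that beats guessing, we give a closed-form estimator whose mean squared error never exceeds that of the calibration estimator, for any test set size and any drift. The same estimator attains the efficiency bound up to $O(1/n^2)$, uniformly in the drift. A second construction combines domination and efficiency for any number of classes. Its domination holds for every confusion matrix, with an explicit remainder in finite populations. The extra shares are necessary: without them, the only estimator that is never worse than calibration at zero drift is the calibration estimator itself.

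**Keywords:** *machine learning, output quality, prior probability shift, misclassification bias, admissibility*

## 1 Introduction

A statistical institute that replaces manual coding by a classifier usually publishes a proportion, the *base rate*. Classification errors need not cancel in that proportion (Bross, 1954). A manually labelled test set offers two standard remedies. The *misclassification estimator* inverts the estimated confusion matrix (Rogan and Gladen, 1978). The *calibration estimator* post-stratifies the test set by predicted class (Tenenbein, 1970). Kloos et al. (2020) found that calibration is preferable when the test set is sampled from the population of interest.

In production, one test set serves for several periods, while the base rate moves. The main theorem of Meertens et al. (2022) gives the bias and variance of the calibration estimator under such *prior probability shift*, for two classes and up to $O(1/n^2)$. The bias is proportional to the drift and persists as the test set size $n$ grows. This produces a decision boundary: calibration is better for small drift, and the misclassification estimator for large drift.

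The closest later work is that of Kloos (2021). His *mixed estimator* calibrates in the first period and adds the change measured by the misclassification estimator. We take from it the idea of using the predictions of both periods. In the wider literature on label shift, Lipton et al. (2018) and Vaz et al. (2019) obtain convergence rates, while Tasche (2021), Chow (2022) and Tian et al. (2023) study efficiency. To our knowledge, no consistent estimator has been shown to be at least as accurate as calibration at every sample size and drift. Neither the misclassification estimator nor the mixed estimator has that property. Indeed, protecting a precise estimator against bias usually costs accuracy when the bias is absent (Hodges and Lehmann, 1952; Bickel, 1984; Armstrong et al., 2023).

Our aim is to determine when that cost can be avoided. We first make the theorem of Meertens et al. exact and extend it to any number of classes. We then show that its bias is shared by every estimator that uses the same data and performs as well at zero drift. Our main results show that the first-period predictions change this. With them, the bias can be removed, and the efficiency bound attained, at no cost in mean squared error for any $n$. No further labels are needed.

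Section 2 describes the model and states the theorems. Section 3 compares the estimators, and Section 4 discusses the conclusions and their limits. The proofs are in Appendix A.

## 2 Methods

We measure output quality by $MSE(\hat\theta)=\mathbb E\|\hat\theta-\theta\|^2$, where $\theta$ is the target, and we write $B[\hat\theta]$ for the bias. Subsection 2.1 introduces the test set, Subsection 2.2 adds the drift, and Subsection 2.3 contains the results.

### 2.1 The experimental phase

There are $K\ge2$ classes. An object of true class $s=a$ receives prediction $\hat s=b$ with probability $p_{ab}$, and $P=(p_{ab})$. The vector of base rates is $\alpha$, and $\beta=P^T\alpha$. The calibration matrix $C$ has entries $c_{ab}=\alpha_ap_{ab}/\beta_b$ and columns $c_b$. If $\beta_b=0$, we let $c_b$ be the unit vector $e_b$.

The test set consists of $n$ independent pairs $(s,\hat s)$ with probabilities $\alpha_ap_{ab}$. Its *table* has counts $n_{ab}$ and column totals $m_b$. We estimate $C$ by $\hat c_{ab}=n_{ab}/m_b$. An empty column is left uncorrected, so that $\hat c_b=e_b$ if $m_b=0$.

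We call $(\alpha,P)$ *regular* if all entries of $\alpha$ and $P$ are positive and $P$ is invertible. In statements about two classes, the classes are named 0 and 1, and a probability vector is identified with its component for class 1.

### 2.2 The production process

In a later period the base rates are $\alpha'=\alpha+\delta$, the matrix $P$ is unchanged, and $\beta'=P^T\alpha'$. The target is $\alpha'$.

Let $z$ and $z'$ be the shares of the predicted classes in the two populations, of sizes $N$ and $N'$. Their means are $\beta$ and $\beta'$. Independent classification errors give
$$\mathbb E\|z-\beta\|^2\le 1/N,\qquad \mathbb E\|z'-\beta'\|^2\le 1/N'.$$
Following Meertens et al., we treat the shares as independent of the test set. Those authors also discard terms of order $1/N$. This corresponds to $z=\beta$ and $z'=\beta'$, which we call the *large-population setting*.

The calibration estimator is $\hat\alpha_c=\hat Cz'$. The misclassification estimator is $\hat\alpha_p=\hat P^{-T}z'$, where $\hat P$ is the row-normalised table. Neither uses $z$. The mixed estimator is $\hat\alpha_m=\hat Cz+\hat P^{-T}(z'-z)$. For positive $z$, we define
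$$u_b=\frac{z'_b}{z_b},\qquad R=\max_bu_b-\min_bu_b,\qquad \Phi(M)=\operatorname{diag}(Mz)M^{-T}u .$$

In the large-population setting with regular parameters, $\alpha'=\Phi(C)$. This gives the plug-in estimator $\hat\alpha_e=\Phi(\hat C)$. For a test pair $(s,\hat s)$, put
$$\chi=\frac{\alpha'_s}{\alpha_s}\left(e_s-P^{-T}e_{\hat s}\right),\qquad \Sigma=\mathbb E\operatorname{Cov}(\chi\mid\hat s).$$
Lemma 1 shows that $\Sigma/n$ is the asymptotic covariance of $\hat\alpha_e$. Since $\hat C$ is the maximum likelihood estimator in a smooth multinomial model, $\Sigma$ is the efficiency bound. More precisely, fix $\beta$ and $\beta'$, and let $\alpha'$ be positive. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), every sequence of estimators satisfies $\liminf_n n\sup MSE\ge\operatorname{tr}\Sigma$, where the supremum is over any neighbourhood of $C$.

For two classes, write
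$$J=p_{00}+p_{11}-1,\qquad T=(1-\alpha)p_{00}(1-p_{00})+\alpha p_{11}(1-p_{11}),$$
and let $T'$ be $T$ with $\alpha'$ in place of $\alpha$. The bound for class 1 is then
$$V=V_p-\frac{T'^2}{J^2\beta(1-\beta)},\qquad V_p=\frac1{J^2}\left[\frac{\alpha'^2p_{11}(1-p_{11})}{\alpha}+\frac{(1-\alpha')^2p_{00}(1-p_{00})}{1-\alpha}\right].\tag{1}$$
Here $V_p/n$ is the asymptotic variance of $\hat\alpha_p$.

### 2.3 Theoretical results

We begin with exact moments. They follow from the classical conditioning argument for post-stratification (Holt and Smith, 1979). Let $\pi_b=\pi_{bb}=(1-\beta_b)^n$, and let $\pi_{ab}=(1-\beta_a-\beta_b)^n$ for $a\ne b$. Put $h_b=\mathbb E[m_b^{-1};m_b>0]$, and let $\bar C$ have columns $c_b+\pi_b(e_b-c_b)$.

**Theorem 1.** *For all $K$, $n$, $N'$ and all parameters,*
$$B[\hat\alpha_c]=-(\mathrm{Id}-CP^T)\delta+\sum_b\beta'_b\pi_b(e_b-c_b),$$
$$\begin{aligned}\operatorname{Cov}(\hat\alpha_c)={}&\sum_b\mathbb E[z_b'^2]\,h_b\left(\operatorname{diag}(c_b)-c_bc_b^T\right)+\bar C\operatorname{Cov}(z')\bar C^T\\&+\sum_{a,b}\mathbb E[z'_az'_b](\pi_{ab}-\pi_a\pi_b)(e_a-c_a)(e_b-c_b)^T .\end{aligned}$$

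*Proof.* See Appendix A.

For two classes, the leading term of the bias is $-\delta T/(\beta(1-\beta))$. Substituting $z'=\beta'$ and $h_b=1/(n\beta_b)+O(1/n^2)$ recovers Theorem 1 of Meertens et al. The next result shows that this bias extends beyond one particular formula.

**Theorem 2.** *Consider the large-population setting and fix a positive vector $\beta'$. Let $\hat\theta$ be a function of the table that may depend on $\beta'$ but not on $\beta$.*

*(a) Suppose that $MSE(\hat\theta)\le MSE(\hat\alpha_c)$ whenever $\delta=0$. Then $\hat\theta=\hat\alpha_c$ on every table, so Theorem 1 applies to $\hat\theta$ under drift.*

*(b) Let $\varpi$ be a probability density for $C$ that is the square of a smooth function, compactly supported among the positive invertible matrices. Suppose that the $\varpi$-average of $MSE(\hat\theta)-MSE(\hat\alpha_c)$ at zero drift is at most $\epsilon$, with $\epsilon\ge0$. Then, for all $\beta$ in a neighbourhood of $\beta'$,*
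$$\int\big\|B[\hat\theta]-B[\hat\alpha_c]\big\|\,\varpi(C)\,dC\le\Big(\sqrt\epsilon+\frac An\Big)\Big(\sum_b\frac{\beta_b^2}{\beta'_b}\Big)^{n/2}.$$
*The neighbourhood and the constant $A$ depend only on $\varpi$ and $\beta'$.*

*Proof.* See Appendix A.

Part (b) applies on arbitrarily small sets of classifiers. Its last factor stays bounded for $\beta=\beta'+h/\sqrt n$, where the bias of $\hat\alpha_c$ has order $\|h\|/\sqrt n$ (see Lemma 3). As $h$ can be arbitrarily large, $\epsilon=o(1/n)$ forces $n\sup MSE(\hat\theta)\to\infty$. Without $z$, no estimator can therefore match both standard estimators, even asymptotically.

We now allow the estimator to use $z$, starting with two classes in the large-population setting. Put $\eta=\beta'-\beta$ and name the classes so that $\eta\ge0$. Then $R=\eta/(\beta(1-\beta))$. Define
$$x=c_{01},\qquad y=c_{10},\qquad d=1-x-y,\qquad \psi(x,y)=(1-\beta)y+\frac{xy}{d}.$$
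Let $\hat x$, $\hat y$ and $\hat d$ be the test set versions, and let $m=\min(m_0,m_1)$. For $m\ge1$ we propose
$$\hat\alpha_*=\hat\alpha_c+R\beta\hat x+R\,\varphi\,\psi(\hat x,\hat y),\qquad \varphi=\min\Big\{1,\ \frac{\eta\,m\,\hat x\,\hat d^{\,4}}{1+2R}\Big\}.\tag{2}$$
The last term of $\hat\alpha_*$ is omitted if $\hat d\le0$. For $m=0$ we set $\hat\alpha_*=\hat\alpha_c$.

**Theorem 3.** *Consider two classes in the large-population setting, with $0<\alpha<1$ and $p_{00}+p_{11}>1$.*

*(a) For every $n\ge1$ and every $\alpha'\in[0,1]$,*
$$MSE(\hat\alpha_*)\le MSE(\hat\alpha_c)-(R\beta x)^2\,\mathbb P(m\ge1).$$

*(b) Uniformly over $\alpha'\in[0,1]$ and over compact sets of regular $(\alpha,P)$,*
$$B[\hat\alpha_*]=O(1/n),\qquad MSE(\hat\alpha_*)=\frac Vn+O(1/n^2).$$

*Proof.* See Appendix A.

Theorem 3 relies on knowing the sign of the bias. With more classes its direction is unknown, and for singular $P$ the target need not be identified. Domination and efficiency remain compatible.

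**Theorem 4.** *Let $K\ge2$ and $\ell=\max\{10,K,\lceil\log n\rceil\}$. The estimator $\hat\alpha_{**}$ constructed in Appendix A from the table, $z$ and $z'$ has the following properties.*

*(a) For all $n$, $\alpha$, $\alpha'$ and $P$,*
$$MSE(\hat\alpha_{**})\le MSE(\hat\alpha_c)+24\,\ell^6\Big(\frac1N+\frac1{N'}\Big).$$
*In the large-population setting the last term is absent.*

*(b) For fixed $K$, uniformly over $\alpha'$ and over compact sets of regular $(\alpha,P)$,*
$$\sqrt{MSE(\hat\alpha_{**})}\le\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+O\Big(\frac{\ell^{27}}n+\frac1{\sqrt N}+\frac1{\sqrt{N'}}\Big).$$

*Proof.* See Appendix A.

## 3 Results

This section concerns two classes and large populations. We explain Expression (2), compare it with the earlier estimators, and return to the decision boundary.

### 3.1 Bias of the calibration estimator

When both columns of the table are non-empty, the bias of $\hat\alpha_c$ is $-R\beta x-R\psi(x,y)$; see Expression (3). The two parts behave differently. Correcting the first part lowers both the absolute bias and the variance. Correcting the second part can raise the variance. The weight $\varphi$ is chosen so that the gain from the first correction always covers the cost of the second. For regular parameters and fixed nonzero drift, $\varphi=1$ with probability tending to one, and then $\hat\alpha_*=\hat\alpha_e$.

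### 3.2 Difference in mean squared error

We make three comparisons. First, Expression (1) gives $V<V_p$ at every drift, for all regular parameters. Table 1 illustrates the difference. Its last column is the test set size at which $\varphi$, evaluated at the expected counts, reaches 1.

| $p_{00}=p_{11}$ | Limiting bias of $\hat\alpha_c$ | $V_p$ | $V$ | $n$ for full weight |
|---|---|---|---|---|
| 0.7 | −0.21 | 1.641 | 0.538 | 4688 |
| 0.8 | −0.16 | 0.556 | 0.271 | 1132 |
| 0.9 | −0.09 | 0.176 | 0.125 | 635 |

*Table 1: Values of the formulas for $\alpha=0.5$ and $\delta=0.25$.*

Second, by Lemma 1, the mixed estimator has asymptotic variance $V_m/n$, where
$$V_m=V+\frac{\delta^2(p_{00}-p_{11})^2}{\beta(1-\beta)}.$$
It is efficient only if $\delta=0$ or $p_{00}=p_{11}$, although the gap is often small.

Third, the competing estimators lack the guarantee of Theorem 3(a). Take $\beta=0.5$, $\beta'=0.9$ and $x=0$, and condition on $m_0=m_1$. Then $\alpha'=0.9+0.9y$, while
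$$\hat\alpha_*=\hat\alpha_c=0.9+0.1\hat y,\qquad \hat\alpha_p=\hat\alpha_m=\hat\alpha_e=0.9+0.9\hat y.$$
As $y\downarrow0$, the ratio of the conditional mean squared error of the last three estimators to that of $\hat\alpha_c$ tends to 81. For any other positive column totals, their coefficient of $\hat y$ still exceeds that of $\hat\alpha_c$ in the cases of $\hat\alpha_m$ and $\hat\alpha_e$, so these two also lose unconditionally. The coefficient in $\hat\alpha_p$ is $0.9m_0/m_1$, which gives the same conclusion for large $n$.

### 3.3 The preferred estimator

If the first-period shares are available, there is no need to locate an indicator relative to a decision boundary. The estimator $\hat\alpha_*$ is never worse than $\hat\alpha_c$, and it is strictly better whenever $\delta\ne0$, $x>0$ and $n\ge2$. For regular parameters it is also asymptotically better than $\hat\alpha_p$, uniformly in the drift. If those shares are unavailable, Theorem 2 shows that a trade-off remains for every estimator.

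## 4 Conclusions and Discussion

We asked whether the bias found by Meertens et al. can be removed without ever losing to the calibration estimator. This is impossible with the data that their two estimators use. It becomes possible once the first-period predicted shares are added. An institute should therefore apply its classifier to the whole population from which the test set was drawn, and keep the resulting counts.

Three limitations suggest further work. First, Theorem 4 is an existence result with very conservative constants. Its estimator coincides with calibration unless $n\ge\ell^{26}$, which is far beyond any real test set. Only Expression (2) is intended for practical use, and a comparable formula for more classes would be valuable. Second, our guarantees relative to the misclassification and mixed estimators are asymptotic and require regular parameters. Third, efficiency refers to estimators based on predicted classes. Classifier scores may carry more information.

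## A Appendix

We repeatedly use the following fact. Given the column totals, the true labels in the test set are independent, and those in column $b$ have distribution $c_b$.

**Proof of Theorem 1.** Given the column totals, $\hat c_b$ has mean $c_b+1\{m_b=0\}(e_b-c_b)$. Its covariance is $(\operatorname{diag}(c_b)-c_bc_b^T)/m_b$ if $m_b>0$, and zero otherwise. Hence $\mathbb E\hat C=\bar C$, and the bias follows from $C\beta'=\alpha+CP^T\delta$.

The indicators of $m_a=0$ and $m_b=0$ have covariance $\pi_{ab}-\pi_a\pi_b$. The second formula follows from the law of total covariance, conditioning first on $z'$ and then on the column totals. ∎

**Proof of Theorem 2.** Put $g=\hat\theta-\hat\alpha_c$ and $\xi=(\hat C-C)\beta'$. At zero drift, $\beta=\beta'$ and $\alpha'=C\beta'$, and every column-stochastic $C$ can occur. The excess mean squared error of $\hat\theta$ is $\mathbb E[\|g\|^2+2\langle g,\xi\rangle]$.

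*Part (a).* We use the stepwise Bayes method (Johnson, 1971; Hsuan, 1979; Vardeman and Meeden, 1984). The *pattern* of a table is the list $S=(S_b)$ of supports of the columns of $\hat C$. Its *rank* is $\sum_b(|S_b|+|S_b\setminus\{b\}|)$.

Suppose that $g$ is nonzero on some table. Choose such a table of least rank, with pattern $S$, and restrict $C$ to have exactly these column supports. In any table of positive probability, the support of $\hat c_b$ is then a subset of $S_b$ or equals $\{b\}$. Such a table has pattern $S$, or has smaller rank and hence $g=0$.

Integrate the excess against the product over $b$ of the measures $\prod_{a\in S_b}c_{ab}^{-1}\,dc_b$, using a point mass when $|S_b|=1$. For a table of pattern $S$, its probability times this measure is a finite positive multiple of a product of Dirichlet laws with mean $\hat C$. The term $\langle g,\xi\rangle$ therefore integrates to zero. The integrated excess is strictly positive, which is a contradiction.

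*Part (b).* Let $C$ have density $\varpi$, expressed in the coordinates $t_{ab}=\log(c_{ab}/c_{Kb})$ for $a<K$. The scores $U_{ab}=\partial\log\varpi/\partial t_{ab}$ are square integrable. The derivative of the log-likelihood in $t_{ab}$ is $m_b(\hat c_{ab}-c_{ab})$. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives for $m_b>0$
$$\mathbb E[\hat c_{ab}-c_{ab}\mid\text{table}]=-\mathbb E[U_{ab}\mid\text{table}]/m_b .$$
At zero drift, $\mathbb E[m_b^{-2};m_b>0]+\mathbb P(m_b=0)=O(1/n^2)$. Hence $\mathbb E[\xi\mid\text{table}]$ has $L^2$-norm at most $A/(2n)$, for a suitable $A$. If $\nu$ is the $L^2$-norm of $g$, then $\nu^2-A\nu/n\le\epsilon$, so $\nu\le\sqrt\epsilon+A/n$.

For $\beta$ close to $\beta'$, the vector $\alpha'=\Phi(C)$ is a probability vector throughout the support of $\varpi$. The likelihood ratio of the test set under $(C,\beta)$ to that under $(C,\beta')$ has second moment $(\sum_b\beta_b^2/\beta'_b)^n$. As in Brown and Low (1996), the Cauchy–Schwarz inequality bounds the average of $\mathbb E\|g\|$ under drift by $\nu$ times the square root of this moment. ∎

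The proof of Theorem 3 uses two lemmas.

**Lemma 1.** *Consider regular parameters in the large-population setting, and let $\Lambda$ be the derivative of $\Phi$ at $C$. Given positive column totals, $\Lambda(\hat C-C)$ has mean zero and covariance*
$$\sum_b\frac{\beta_b^2}{m_b}\operatorname{Cov}(\chi\mid\hat s=b).$$
*For two classes, the stated expressions for $V$ and $V_m$ hold.*

*Proof.* We have $P^{-T}=\operatorname{diag}(\alpha)C^{-T}\operatorname{diag}(\beta)^{-1}$, so $w=C^{-T}u$ has entries $\alpha'_a/\alpha_a$. Differentiation gives
$$\Lambda(D)=\operatorname{diag}(w)D\beta-\operatorname{diag}(\alpha)C^{-T}D^Tw=\sum_{a,b}\beta_bD_{ab}\,w_a(e_a-P^{-T}e_b).$$
This proves the first claim.

For two classes, the class 1 component of $\chi$ is $w_s(p_{s1}-\hat s)/J$. It has mean zero, variance $V_p$, and covariance $-T'/J$ with $\hat s$. As $\hat s$ is binary, $\mathbb E[\chi\mid\hat s]$ has variance $T'^2/(J^2\beta(1-\beta))$. This gives (1).

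By the delta method, $\chi$ is the influence function of $\hat\alpha_p$. Let $\chi^0$ be its value at zero drift. The influence function of $\hat\alpha_m$ is $(\chi^0-\mathbb E[\chi^0\mid\hat s])+\chi-\chi^0$. Its variance is $V+(T'-T)^2/(J^2\beta(1-\beta))$, and $T'-T=\delta(p_{00}-p_{11})J$. ∎

**Lemma 2.** *Let $\kappa\ge0$. On $[0,1]^2$, define $G(x,y)=\min(1,\kappa xd^4)\psi(x,y)$ if $d>0$, and $G(x,y)=0$ otherwise.*

*(i) $G$ is continuous and piecewise smooth in each variable, with $\partial_yG\le\kappa x$ and $\partial_xG\ge-\kappa y$.*

*(ii) If $d>0$ and $\hat d>0$, then $\hat d^{\,2}\big(\psi(\hat x,\hat y)-\psi(x,y)\big)\le|\hat y-y|+y|\hat x-x|$.*

*Proof.* (i) For $d>0$ we have $d\psi\le y(d+x)\le y$. Hence $G\le\kappa d^3$, which gives continuity at $d=0$. The weight $\min(1,\kappa xd^4)$ is nonincreasing in $y$, and $\partial_y\psi=1-\beta+x(1-x)/d^2$. Since $d\le1-x$,
$$\partial_yG\le\kappa xd^2\big(d^2+x(1-x)\big)\le\kappa x .$$
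Next, $\partial_x\psi\ge0$, and the derivative of the weight in $x$ is at least $-4\kappa xd^3$. Therefore
$$\partial_xG\ge-4\kappa xd^2y\ge-4x(1-x)^2\kappa y\ge-\kappa y .$$

(ii) Write
$$\psi(\hat x,\hat y)-\psi(x,y)=(\hat y-y)\Big(1-\beta+\frac{\hat x}{\hat d}\Big)+y\Big(\frac{\hat x}{\hat d}-\frac xd\Big).$$
If $d\le\hat d$, the last bracket is at most $(\hat x-x)/\hat d$. If $d>\hat d$, write it as $(\hat x-x)/d+\hat x(d-\hat d)/(d\hat d)$. In both cases it is at most
$$\frac{|\hat x-x|}{\hat d}+\frac{\hat x\,(|\hat x-x|+|\hat y-y|)}{\hat d^{\,2}}.$$
The left side of (ii) is thus at most
$$\big(\hat d(\hat d+\hat x)+y\hat x\big)|\hat y-y|+y(\hat d+\hat x)|\hat x-x|.$$
The claim follows from $\hat d+\hat x\le1$. ∎

**Proof of Theorem 3.** The assumptions imply $0<\beta<1$. Computing $\operatorname{Cov}(s,\hat s)$ in two ways gives $\alpha(1-\alpha)J=\beta(1-\beta)d$, so $d>0$. The law of total variance gives
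$$\alpha(1-\alpha)=\beta(1-\beta)d^2+\beta x(1-x)+(1-\beta)y(1-y).$$
Moreover, $\alpha'=\alpha+\eta/J$ and $\beta'(1-x)+(1-\beta')y=\alpha+\eta d$. Using $1-x=d+y$ and $1-y=d+x$, we obtain
$$\alpha'-\beta'(1-x)-(1-\beta')y=R\,\frac{\beta x(1-x)+(1-\beta)y(1-y)}{d}=R(\beta x+\psi),\tag{3}$$
where $\psi=\psi(x,y)$. Write $\hat\psi=\psi(\hat x,\hat y)$. The same algebra applied to $\hat C$ shows that $\hat\alpha_e=\hat\alpha_c+R(\beta\hat x+\hat\psi)$ if $\hat d>0$.

*Domination.* Condition on column totals with $m\ge1$. Then $\hat x$ and $\hat y$ are independent binomial proportions with means $x$ and $y$, and with variances at most $x/m$ and $y/m$. Let $\hat\alpha_r=\hat\alpha_c+R\beta\hat x$. Since $R=u_1-u_0$, Expression (3) gives
$$\begin{aligned}\hat\alpha_c-\alpha'&=-\beta u_1(\hat x-x)+(1-\beta)u_0(\hat y-y)-R(\beta x+\psi),\\ \hat\alpha_r-\alpha'&=-\beta u_0(\hat x-x)+(1-\beta)u_0(\hat y-y)-R\psi .\end{aligned}$$
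Here $0\le u_0\le1\le u_1$, so $\hat\alpha_r$ has no larger variance than $\hat\alpha_c$. Comparing squared biases and using $\psi\ge(1-\beta)y$ yields
$$MSE(\hat\alpha_c)-MSE(\hat\alpha_r)\ge(R\beta x)^2+2R\eta xy.\tag{4}$$

Take $\kappa=\eta m/(1+2R)$ and $\hat G=G(\hat x,\hat y)$, so that $\hat\alpha_*=\hat\alpha_r+R\hat G$. Then
$$\begin{aligned}MSE(\hat\alpha_*)-MSE(\hat\alpha_r)={}&R^2\,\mathbb E[\hat G^2-2\psi\hat G]\\&+2Ru_0\Big((1-\beta)\mathbb E[\hat G(\hat y-y)]-\beta\,\mathbb E[\hat G(\hat x-x)]\Big).\end{aligned}\tag{5}$$
If $\hat d>0$, then $0\le\varphi\le1$ and $\hat\psi\ge0$. With Lemma 2(ii), this gives
$$\hat G^2-2\psi\hat G\le\varphi(\hat\psi^2-2\psi\hat\psi)\le\varphi(\hat\psi-\psi)_+^2\le2\kappa\big(\hat x(\hat y-y)^2+y(\hat x-x)^2\big).$$
The outer inequality is trivial if $\hat d\le0$. Hence the first expectation in (5) is at most $4\kappa xy/m$. By independence and Lemma 2(i),
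$$\mathbb E[\hat G(\hat y-y)]=\mathbb E[(\hat G-G(\hat x,y))(\hat y-y)]\le\kappa\,\mathbb E[\hat x(\hat y-y)^2]\le\kappa xy/m,$$
$$-\mathbb E[\hat G(\hat x-x)]=-\mathbb E[(\hat G-G(x,\hat y))(\hat x-x)]\le\kappa\,\mathbb E[\hat y(\hat x-x)^2]\le\kappa xy/m .$$
Thus (5) is at most $(4R^2+2R)\kappa xy/m=2R\eta xy$. Combining this with (4) and averaging over the column totals proves (a).

*Efficiency.* All constants below depend only on the compact set, on which $R$ is bounded. Let $D=(\hat x-x,\hat y-y)$. There is a $c>0$ such that $\|D\|\le c$ implies $\hat d\ge c$ and $\hat x\hat d^{\,4}\ge c$. Outside an event of exponentially small probability, $\|D\|\le c$ and each $m_b$ is at least half its mean. That event is negligible, because $\hat\alpha_*=O(n)$ on every table.

Fix such column totals. For $\|D\|\le c$,
$$\hat\alpha_*=\hat\alpha_e-R(1-\varphi)\hat\psi .$$
If $\kappa\ge1/c$, the last term vanishes. Otherwise $R=O(1/n)$, and that term has both size and Lipschitz constant $O(1/n)$. In either case, Taylor's theorem gives
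$$\hat\alpha_*-\alpha'=\Lambda(\hat C-C)+k_n+q(D)+O(\|D\|^3+\|D\|/n),$$
where $k_n=O(1/n)$ is a constant and $q$ is a quadratic form with bounded coefficients.

We have $\mathbb E\|D\|^j=O(n^{-j/2})$, and the third-order moments of $D$ are $O(1/n^2)$. The conditional bias is therefore $O(1/n)$, and the conditional mean squared error equals the variance of the linear term plus $O(1/n^2)$. Lemma 1 and $h_b=1/(n\beta_b)+O(1/n^2)$ complete the proof. ∎

**Construction of the estimator in Theorem 4.** Set $\hat\alpha_{**}=\hat\alpha_c$ unless
$$\min_bz_b\ge1/\ell,\qquad\min_bm_b\ge n/\ell,\qquad R\ge\ell^{27}/n.\tag{6}$$
Under (6) we have $R\le\ell$, and hence $n\ge\ell^{26}$. Let $j$ maximise $u_b$, let $i$ minimise it, and put $v_b=(u_j-u_b)/R\in[0,1]$. Order the labels within each column uniformly at random. We define two corrections.

*The first correction.* Let $\mathcal A$ be the event that the first $K\ell^5$ labels of column $j$ read $1,\dots,K$, repeated $\ell^5$ times. Set these labels aside, whether or not $\mathcal A$ occurs.

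Draw $b_1,\dots,b_L$ independently from $z$, where $L=\lfloor n/(2\ell)\rfloor$. Let $s_t$ be the next unused label in column $b_t$. No column is exhausted, because $\ell^6+L\le n/\ell$. Put $\hat f_a=v_{b_t}$ for the first $t$ with $s_t=a$, and $\hat f_a=0$ if there is no such $t$. Define
$$g_0=-1_{\mathcal A}\,\hat f/n .$$

*The second correction.* For a column-stochastic matrix $M$, let $\lambda(M)$ be the minimum of its entries and its singular values. This function is 1-Lipschitz in the Frobenius norm. Let $C^\circ$ be the estimate of $C$ from the first $\ell^{12}$ labels of each column, and let $\mathcal E$ be the event $\lambda(C^\circ)\ge3/\ell$.

Write $F(M)=\Phi(M)-Mz'$. Put $\hat F=F(\hat C)$ if $\lambda(\hat C)\ge1/\ell$, and $\hat F=0$ otherwise. Define
$$g_1=1_{\mathcal E}\,\hat F .$$

Project $\hat\alpha_c+g_0+g_1$ onto the probability simplex, and average over the orderings and the auxiliary draws. The result is $\hat\alpha_{**}$. Neither projection nor averaging increases the mean squared error. The correction $g_1$ removes the bias, while $g_0$ provides a gain that covers the rare cases in which $g_1$ is applied wrongly.

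In the next three lemmas we condition on $z$, $z'$ and column totals satisfying (6). Put $\tilde\alpha=Cz$ and $\tilde p_{ab}=c_{ab}z_b/\tilde\alpha_a$, with $\tilde p_{ab}=p_{ab}$ if $\tilde\alpha_a=0$. Define
$$f=\tilde Pv,\qquad Q=\sum_{a,b}c_{ab}z_b(v_b-f_a)^2,\qquad \zeta=\tilde P^T\alpha'-z',$$
$$W=\mathbb P(\mathcal A)=\prod_ac_{aj}^{\ell^5},\qquad\varepsilon=\hat\alpha_c-\alpha' .$$
The first lemma identifies a direction in which the bias has a known sign. It needs only positive $z$ and $R>0$.

**Lemma 3.** *For every $\theta\in\mathbb R^K$, we have $\langle f,Cz'-\theta\rangle=RQ-\langle v,\tilde P^T\theta-z'\rangle$.*

*Proof.* Let $(a,b)$ have distribution $c_{ab}z_b$, with expectation $\tilde{\mathbb E}$. Then $f_a=\tilde{\mathbb E}[v_b\mid a]$. Since $u_b=u_j-Rv_b$,
$$\langle f,Cz'\rangle-\langle v,z'\rangle=\tilde{\mathbb E}[u_b(f_a-v_b)]=R\,\tilde{\mathbb E}[v_b(v_b-f_a)]=RQ .$$
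Finally, $\langle f,\theta\rangle=\langle v,\tilde P^T\theta\rangle$. ∎

**Lemma 4.** $5\,\mathbb E\|g_0\|^2+2\,\mathbb E\langle g_0,\varepsilon\rangle\le-W/n^2+\|\zeta\|^2$.

*Proof.* We may assume $W>0$. The pairs $(s_t,b_t)$ are independent with distribution $c_{ab}z_b$, and they are independent of $\mathcal A$. Hence $\bar f=\mathbb E\hat f$ has entries $f_a(1-(1-\tilde\alpha_a)^L)$. We have $c_{ab}\le\ell\tilde\alpha_a$ and $\tilde\alpha_a(1-\tilde\alpha_a)^L\le1/(L+1)\le2\ell/n$. Therefore
$$0\le\langle f-\bar f,c_b\rangle\le2\ell^3/n\quad\text{for every }b.\tag{7}$$

Put $\omega_b=z'_b/m_b\le\ell/n$. The error $\varepsilon$ equals $Cz'-\alpha'$ plus one term $\omega_b(e_s-c_b)$ for each label $s$ in each column $b$. Unused labels contribute zero to $\mathbb E[\langle\hat f,\varepsilon\rangle\mid\mathcal A]$. We bound the other three contributions from below.

*The bias.* By $\bar f\le f$, Expression (7) and Lemma 3,
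$$\langle\bar f,Cz'-\alpha'\rangle\ge RQ-\sqrt\ell\,\|\zeta\|-2\ell^3/n .$$

*The labels set aside.* These contribute $\gamma\langle\bar f,\mathbf 1-Kc_j\rangle$, where $\gamma=\ell^5\omega_j$. As $z'_j\ge z_j\ge1/\ell$, we have $\ell^4/n\le\gamma\le\ell^6/n$. Since $v_j=0$ and $v_i=1$, Jensen's inequality shows that both $\langle f,c_j\rangle$ and $1-\langle f,c_i\rangle$ are at most $\sqrt{\ell Q}$. Using $\langle\bar f,\mathbf 1\rangle\ge\langle\bar f,c_i\rangle$, Expression (7) and $K+1\le2\ell$, the contribution is at least
$$\gamma\big(1-2\ell^3/n-2\ell^{3/2}\sqrt Q\big).$$

*The labels $s_t$.* Fix $a$. Let $\tau$ be the first $t$ with $s_t=a$, or $L$ if there is none. The terms after $\tau$ have conditional mean zero, and $\hat f_a\in[0,1]$ is determined at time $\tau$. Coordinate $a$ thus contributes at least
$$-\frac\ell n\,\mathbb E\sum_{t\le\tau}c_{ab_t}=-\frac\ell n\,\mathbb E\sum_{t\le\tau}1\{s_t=a\}\ge-\frac\ell n .$$
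The equality holds because $\{t\le\tau\}$ is determined before step $t$. Summing over $a$ gives at least $-\ell^2/n$.

Completing the square gives $RQ-2\gamma\ell^{3/2}\sqrt Q\ge-\gamma^2\ell^3/R\ge-\gamma\ell^{-18}$. As $\ell\ge10$, the three bounds imply
$$\mathbb E[\langle\hat f,\varepsilon\rangle\mid\mathcal A]\ge\frac{\ell^4}{2n}-\sqrt\ell\,\|\zeta\| .$$
Since $\|\hat f\|^2\le\ell$, the left side of the lemma is at most
$$W\Big(\frac{5\ell-\ell^4}{n^2}+\frac{2\sqrt\ell\,\|\zeta\|}n\Big)\le W\Big(\frac{6\ell-\ell^4}{n^2}+\|\zeta\|^2\Big)\le-\frac W{n^2}+\|\zeta\|^2.\qquad∎$$

**Lemma 5.** $\frac54\mathbb E\|g_1\|^2+2\,\mathbb E\langle g_1,\varepsilon\rangle\le W/n^2+\frac94\ell^4\|\zeta\|^2$.

*Proof.* The entries of $\tilde u=u-\mathbf 1$ are at most $R$ in absolute value, because $\sum_bz_bu_b=1$. As $M^T\mathbf 1=\mathbf 1$,
$$F(M)=\operatorname{diag}(Mz)M^{-T}\tilde u-M\operatorname{diag}(z)\tilde u.\tag{8}$$
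For $\lambda(M),\lambda(M')\ge1/\ell$, it follows that
$$\|F(M)\|\le\ell^2R,\qquad\|F(M)-F(M')\|\le(\ell+\ell^2+1)\sqrt\ell\,R\,\|M-M'\|_F\le\ell^3R\,\|M-M'\|_F.\tag{9}$$

*Case $\lambda(C)<2/\ell$.* On $\mathcal E$, some entry of $C^\circ-C$ exceeds $\ell^{-2}$ in absolute value. Hoeffding's inequality gives $\mathbb P(\mathcal E)\le2\ell^2e^{-2\ell^8}$.

Also, on $\mathcal E$, every class occurs at least $2\ell^6$ times among the first $\ell^{12}$ labels of column $j$. A union bound over the positions of the least likely class gives
$$\mathbb P(\mathcal E)\le\big(\ell^{12}\min_ac_{aj}\big)^{2\ell^6}\le\ell^{24\ell^6}W^2 .$$
Taking the geometric mean of the two bounds, and using $12\log\ell\le\ell^2/2$, we get $\mathbb P(\mathcal E)\le\sqrt2\,\ell\,We^{-\ell^8/2}$. Since $\|\hat F\|\le\ell^3$ and $\|\varepsilon\|\le\sqrt2$, the left side of the lemma is at most
$$2\ell^6\,\mathbb P(\mathcal E)\le We^{-2\ell}\le W/n^2 .$$

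*Case $\lambda(C)\ge2/\ell$.* Write $F=F(C)$, $H=\hat F-F$ and $X=\|\hat C-C\|_F$. Columns $i$ and $j$ alone give
$$Q\ge\frac2{\ell^2}\sum_a\big(f_a^2+(1-f_a)^2\big)\ge\frac K{\ell^2}.$$
Lemma 3 with $\theta=\Phi(C)=\tilde P^{-T}z'$ gives $-\langle f,F\rangle=RQ$. As $\|f\|\le\sqrt K$,
$$\|F\|\ge R/\ell^2\ge\ell^{25}/n.\tag{10}$$
By (9), $\|H\|\le\ell^3RX\le\ell^5\|F\|X$. This also holds when $\lambda(\hat C)<1/\ell$, since then $H=-F$ and $X\ge1/\ell$.

Put $\xi=(\hat C-C)z'$ and $\rho=\tilde P^{-T}\zeta$. Then $\varepsilon=\xi-F-\rho$ and $\|\xi\|\le X$. From $\tilde P^{-T}=\operatorname{diag}(\tilde\alpha)C^{-T}\operatorname{diag}(z)^{-1}$ we get $\|\rho\|\le\ell^2\|\zeta\|/2$. Young's inequality gives
$$\tfrac12\langle F,H\rangle\le\tfrac18\|F\|^2+\tfrac12\|H\|^2,\qquad-2\langle F+H,\rho\rangle\le\tfrac18\|F\|^2+\|H\|^2+9\|\rho\|^2 .$$
Expanding $\hat F=F+H$, we therefore find
$$\tfrac54\|\hat F\|^2+2\langle\hat F,\varepsilon\rangle\le-\tfrac12\|F\|^2+3\|H\|^2+2\langle F,\xi\rangle+2\|H\|X+9\|\rho\|^2.\tag{11}$$

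Conditioning on $C^\circ$ affects only $\ell^{12}$ labels per column. Hence
$$\|\mathbb E[\xi\mid C^\circ]\|\le\frac{\sqrt2\,\ell^{13}}n,\qquad\mathbb E[X^2\mid C^\circ]\le\sum_b\Big(\frac{2\ell^{24}}{m_b^2}+\frac1{m_b}\Big)\le\frac{2\ell^2}n .$$
The conditional expectation of the first four terms on the right of (11) is at most
$$-\frac12\|F\|^2+\frac{6\ell^{12}}n\|F\|^2+\frac{3\ell^{13}+4\ell^7}n\|F\|.$$
This is negative by (10) and $n\ge\ell^{26}$. The event $\mathcal E$ is determined by $C^\circ$, so multiplying by $1_{\mathcal E}$ and averaging leaves at most $9\|\rho\|^2\le\frac94\ell^4\|\zeta\|^2$. ∎

**Proof of Theorem 4.** *Domination.* We have $\|g_0+g_1\|^2\le5\|g_0\|^2+\frac54\|g_1\|^2$. Under (6), Lemmas 4 and 5 therefore bound the conditional excess mean squared error by $3\ell^4\|\zeta\|^2$. If (6) fails, the excess is zero.

It remains to bound $\zeta$. Put $r_b=\beta_b/z_b$, so that $|r_b-1|\le\ell\|z-\beta\|$. For $\tilde\alpha_a>0$, row $a$ of $P$ is the normalisation of $(\tilde p_{ab}r_b)_b$. The reweighting and the normalisation each move the row by at most $\ell\|z-\beta\|$ in the 1-norm. The other rows of $P$ and $\tilde P$ agree. Since $P^T\alpha'=\beta'$,
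$$\|\zeta\|\le2\ell\|z-\beta\|+\|z'-\beta'\| .$$
Taking expectations bounds the excess by $24\ell^6/N+6\ell^4/N'$. In the large-population setting, $\zeta=0$. This proves (a).

*Efficiency.* Consider the event that $m_b\ge n\beta_b/2$ for all $b$, that $z$ is within a small fixed distance of $\beta$, and that $\hat C$ and $C^\circ$ are within that distance of $C$. By the inequalities of Chebyshev and Hoeffding, its complement has probability $O(1/N+1/n^2)$. The projected estimator has bounded error on that complement.

On the event itself, for large $n$, the first two conditions of (6) hold, $\mathcal E$ occurs, and $\hat F=F(\hat C)$. If $R\ge\ell^{27}/n$, the estimator before projection is $\Phi(\hat C)+O(1/n)$. Otherwise it is $\hat\alpha_c$, which equals $\Phi(\hat C)+O(\ell^{27}/n)$ by (8).

Taylor expansion of $\Phi$ in $(M,z,z')$ around $(C,\beta,\beta')$ shows that in both cases the error before projection is
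$$\Lambda(\hat C-C)+O\big(\|\hat C-C\|_F^2+\|z-\beta\|+\|z'-\beta'\|+\ell^{27}/n\big).$$
By Lemma 1, the second moment of the linear term on this event is at most $\operatorname{tr}\Sigma/n+O(1/n^2)$. Minkowski's inequality now gives (b). ∎
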